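# When Equal Shares Are Asymptotically Efficient with Many Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize residual surplus over all strategy-proof mechanisms in finite unit-demand markets where payments are burned. Each value is the product of a private need and an independent match value with an unbounded tail in the Gumbel domain. Objects are scarce, and the number of agents per object, relative qualities, and relative capacities are bounded. If need is new better than used in expectation (NBUE), then, as variety grows, the problem reduces to an assignment problem without incentive constraints in which all agents hold equal quality-adjusted shares. The error is negligible relative to the gain from doubling variety, and a payment-free mechanism attains the bound. If need is not NBUE, ordeals raise surplus by a constant factor. With i.i.d. match values, unit capacities, and two agents per object, serial dictatorship asymptotically needs about 2.16 times as much variety to match the equal-share assignment.

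## 1 Introduction

Public agencies often distribute appointments, housing, or program places without charging for them. Queues and paperwork can reveal who values what, but the effort they consume benefits nobody. The relevant objective is therefore *residual surplus*, the value of the allocation net of this effort.

Noda and Okada (2024) argue that a wider variety of objects reduces the return to such ordeals. Their theory concerns a symmetric market with a continuum of copies of each object, in which every recipient can be given her favorite. In a finite market, favorites collide, and the planner must decide who gives way. That decision depends on whole vectors of private values. Noda and Okada study this case by deep learning. With $2K$ agents, $K$ objects, and Weibull values, the mechanisms they find barely improve on serial dictatorship (SD) once $K\ge6$.

We ask which mechanism is efficient in finite markets with many objects. The question must be posed at the right scale. Under the tails we consider, the best of $K$ draws is about $b$, and multiplying the number of options by $t$ adds about $a\log t$, where $a/b\to0$. A comparison of surplus ratios cannot detect even the removal of 99% of every agent's options. We determine the optimum up to $o(a)$ per object.

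Our main finding is that variety can make ordeals unnecessary without making SD efficient. When agents' best options are worth nearly the same, a small chance of losing one's object works like money. Unlike effort, it can be handed to someone else. The planner can thus price collisions at almost no cost.

Table 1 illustrates the result for standard exponential values, where $a\to1$ and the error per object vanishes.

| Mechanism | Residual surplus per object |
|---|---|
| No screening, continuous market | $\log K+\gamma\approx\log K+0.577$ |
| **Efficient strategy-proof mechanism, finite market** | $\log K+2\gamma+\log2-\frac32\approx\log K+0.348$ |
| SD, finite market | $\log K+\gamma-1\approx\log K-0.423$ |

*Table 1. Two agents per object and $K$ object types, with unit capacities in the finite market. Terms of order $o(1)$ are omitted, and $\gamma$ is Euler's constant.*

Our first contribution is a reduction of the unrestricted finite problem (Theorem 1). Values are products of an agent-specific need and independent match values with unbounded Gumbel-type tails. Objects are scarce, and their capacities and value distributions may differ within fixed bounds. If need is NBUE, and in particular if it is constant, the optimum is asymptotically the value of a linear program that gives every agent the same quality-adjusted share of supply.

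Our second contribution is a payment-free, exactly strategy-proof mechanism that attains this value asymptotically (Theorem 2). It combines the partial allocation mechanism of Cole, Gkatzelis, and Goel (2013) with a short waitlist. The NBUE condition is sharp: without it, ordeals beat every payment-free mechanism by a constant factor (Theorem 3). In these markets, the case for ordeals thus depends only on the distribution of need.

Our third contribution is to measure what SD loses (Theorems 4 and 5). With unit capacities and i.i.d. match values, the loss per object is at least $(\gamma-o(1))a$. It diverges in the Weibull example of Noda and Okada. When objects also have continuously dispersed qualities, the loss is of larger order than $a$.

## 2 Related Literature

Hartline and Roughgarden (2008) and Condorelli (2012) solve single-dimensional money-burning problems. Noda and Okada (2024) reduce symmetric continuous markets with log-concave marginal CDFs to one dimension and identify NBUE as the condition for no screening. We use their NBUE argument to remove the need parameter. Without transfers, Miralles (2012) studies optimal mechanisms for two goods, and Tokarski (2026) characterizes when a competitive equilibrium with equal incomes is optimal in a continuous market.

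For finite markets with many goods, the results we know of are approximations. Goldner and Lundy (2025) and Ezra, Schoepflin, and Shaulker (2025) compare residual surplus with first-best welfare. Goldner, Lundy, and Tsilivis (2026) and Cai, Li, and Wu (2026) obtain constant fractions of the Bayesian optimum; the former obtain the factor $2e/(e-1)$ for i.i.d. values. Those results hold at every market size and for more general distributions. We impose tail conditions and take a limit, and in return identify the strategy-proof optimum through its second-order term. Bayesian relaxations cannot give this term, because Bayesian mechanisms can do strictly better (Proposition 1). Che and Tercieux (2018) prove that Pareto efficient mechanisms are payoff equivalent to first order in large markets with bounded values.

Probability shares serve as tradable goods in Hylland and Zeckhauser (1979). Giving the proceeds of a Groves mechanism to agents whose reports were ignored goes back to Green and Laffont (1979). Abebe et al. (2020) run partial allocation on a sample and pass the remaining supply to the other agents, obtaining a worst-case approximation to the Nash bargaining solution. Our mechanism uses these ideas. The new points are that its loss is $o(a)$ per object and that, under NBUE, no strategy-proof mechanism does better at that scale. To evaluate constants, we use a Dirichlet law due to Dempster (1972); see also Jacob et al. (2021).

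## 3 Finite Market

### 3.1 Model

There are $n$ agents and $K$ object types. Type $k$ has $m_k\in\mathbb Z_{++}$ copies, and $M=\sum_km_k$. An agent who receives type $k$ with probability $x_{ik}$ and burns $p_i$ has payoff $v_i\cdot x_i-p_i$. Her private values are

$$v_{ik}=\theta_i\,\varepsilon_{ik}.$$

The *needs* $\theta_i>0$ have a common distribution with mean one. The *match value* $\varepsilon_{ik}$ has distribution function $G_k$. All these variables are independent. The case $\theta_i\equiv1$ gives independent values, while variation in need correlates an agent's values across objects.

A mechanism $\mathcal M$ consists of Borel maps $x\ge0$ and $p\ge0$ on the profiles $v\in(0,\infty)^{n\times K}$. It may depend on the prior. It is *feasible* if, at every profile,

- $\sum_ix_{ik}\le m_k$ for all $k$, and $\sum_kx_{ik}\le1$ for all $i$;
- each agent's truthful payoff is nonnegative; and
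- no agent gains by misreporting.

Its residual surplus $RS(\mathcal M)$ is the expected sum of payoffs. Let $\mathrm{OPT}$ be the supremum of $RS$ over feasible mechanisms, and let $\mathrm{OPT}^0$ be the supremum over those with $p\equiv0$.

We study sequences of markets with $K\to\infty$, holding the distribution of need fixed.

**Assumption 1 (Tails).** Each $G_k$ is a rescaling of a member of a fixed finite family of distribution functions. Every member vanishes at zero, is continuous and strictly increasing on $[0,\infty)$, and lies in the Gumbel domain of attraction.

Examples include the exponential, Weibull, gamma, lognormal, and truncated normal distributions. Match values have a *common shape* if the family has one member. They are *i.i.d.* if all $G_k$ equal one fixed distribution.

Let $V_k(t)=G_k^{-1}(e^{-1/t})$, so that $V_k(K)$ is the typical size of the best of $K$ draws from $G_k$. Define

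$$b=\min_kV_k(K),\qquad \delta_k=\frac{V_k(K)}b,\qquad \sigma=\max_k\frac{V_k(eK)-V_k(K)}{V_k(K)},\qquad a=\sigma b.$$

We call $\delta_k\ge1$ the *quality* of type $k$ and $Q=\sum_k\delta_km_k$ the quality-adjusted supply. Assumption 1 implies $\sigma\to0$. For i.i.d. Weibull values with shape $\alpha$, we have $b\sim(\log K)^{1/\alpha}$ and $a\sim\alpha^{-1}(\log K)^{1/\alpha-1}$.

**Assumption 2 (Scarcity and Bounded Asymmetry).** For a constant $C>1$ independent of $K$,

$$\delta_k\le C,\qquad m_k\le CM/K,\qquad (1+1/C)\,Q\le n\le CQ.$$

With equal qualities, the last condition says that the number of agents per object is bounded away from one and infinity. Capacities may all equal one, or may grow at any rate.

**Definition 1.** Need is *new better than used in expectation* (NBUE) if $\mathbb E(\theta-t)^+\le\Pr(\theta>t)$ for every $t\ge0$.

Constant need is NBUE, as is any need distribution with an increasing hazard rate.

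### 3.2 Reduction to an Equal-Share Assignment

Suppose that the planner observes all match values, ignores needs, and must give each agent the same expected quality. The resulting surplus is

$$\mathrm{ES}=\mathbb E\max_{x\ge0}\Big\{\sum_{i,k}\varepsilon_{ik}x_{ik}:\ \sum_k\delta_kx_{ik}=\frac Qn\ \text{ for all }i,\quad \sum_ix_{ik}=m_k\ \text{ for all }k\Big\}.$$

With $2K$ agents and $K$ objects of equal quality, the solution assigns two agents to each object so as to maximize total match value, and then tosses a coin between them.

**Theorem 1 (Reduction to Equal Shares).** Under Assumptions 1 and 2,

$$\mathrm{OPT}^0=\mathrm{ES}+o(Qa).$$

If, in addition, need is NBUE, then

$$\mathrm{OPT}=\mathrm{ES}+o(Qa).$$

A planner would like to depart from equal shares in favor of agents who have unusually good matches or who like uncontested objects. The theorem says that strategy-proof mechanisms gain nothing at scale $a$ from such departures, even with ordeals.

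The upper bound rests on two observations. First, fix the other agents' reports, so that an agent faces a menu. Whatever that menu is, the dispersion of her utility across match values is at most twice her gain from taking the better of two draws for every object. This gain is negligible relative to $b$. In a nearly efficient mechanism, her share, averaged over needs, is therefore almost determined by the others' reports. Second, the others' reports say almost the same thing about every agent's contribution to surplus, because removing one agent barely changes a newcomer's prospects. They give the planner no reason to favor anyone. Appendix A makes both steps precise.

### 3.3 Mechanism

Measure allocations in units of one equal share:

$$q=Q/n,\qquad z_{ik}=\delta_kx_{ik}/q,\qquad c_k=\delta_km_k/q.$$

Then $\sum_kc_k=n$, and the resource constraint is $\sum_iz_i\le c$. The *size* of a bundle $z_i$ is $|z_i|=\sum_kz_{ik}$, and its value is $\nu_i(z_i)=q\sum_kv_{ik}z_{ik}/\delta_k$. An assignment to a set of agents is *admissible* if each of them has a bundle of size one and the resource constraint holds.

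**Partial allocation with a waitlist (PAW).** Given $\eta\in(0,1)$, let $N$ consist of the first $\lfloor(1-\eta)n\rfloor$ agents in an exogenous order. The others form the waitlist.

1. Among admissible assignments to $N$, find the maximizer $z^*$ of $\sum_{i\in N}\log\nu_i(z_i)$ with the smallest Euclidean norm.
2. Give agent $i\in N$ the bundle $e^{-t_i}z_i^*$, where
$$t_i=\max_{z\text{ admissible}}\sum_{l\in N\setminus\{i\}}\log\nu_l(z_l)-\sum_{l\in N\setminus\{i\}}\log\nu_l(z_l^*).$$
3. Let the waitlisted agents choose in order from what remains. Each takes her best bundle of size $1+1/C$, or everything if less remains.

Nobody pays.

**Theorem 2.** Under Assumptions 1 and 2, PAW is feasible. With $\eta=\sqrt\sigma$,

$$RS(\mathrm{PAW})\ge\mathrm{ES}-O(Qa\,\sigma^{3/8}).$$

An agent can always switch to a nearly equally good object that has spare capacity, so the fraction she forfeits is small. Discarding the forfeited shares could still matter at scale $a$. The waitlist recovers almost all of their value, and because the waitlist is short, its own inefficiency is negligible.

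### 3.4 Scope of the Reduction

The condition on need cannot be weakened.

**Theorem 3.** Under Assumptions 1 and 2, if need is not NBUE, then $\liminf_{K\to\infty}\mathrm{OPT}/\mathrm{OPT}^0>1$.

Probability shares cannot screen need, because need scales the value of every share equally. Effort can screen it, and doing so pays exactly when NBUE fails.

## 4 Effects from Increasing Variety

Suppose that match values have a common shape. Let $G$ be the distribution function of $\varepsilon_{ik}/\delta_k$, and let $\mu(t)$ be the mean of the distribution $G^t$. In the continuous i.i.d. market, no screening yields $\mu(K)$ per object. The finite market behaves like a continuous one with less variety. Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

**Theorem 4 (Effective Variety).** Suppose that Assumptions 1 and 2 hold, match values have a common shape, and every $c_k$ is an integer. Then

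$$\mathrm{ES}=Q\,\mu(K^*)+o(Qa),\qquad\text{where}\quad\log K^*=H_n-\sum_k\frac{c_k}nH_{c_k}.$$

When all $c_k$ are large, $\log K^*$ is close to the Shannon entropy of the supply shares $c_k/n$. The harmonic numbers add the cost of collisions. With $2K$ agents and $K$ objects of equal quality, $K^*/K\to2e^{\gamma-3/2}\approx0.795$.

We next compare SD, in which agents take their favorite remaining objects in an exogenous order, with the optimum.

**Theorem 5 (Loss from Serial Dictatorship).** Suppose that Assumptions 1 and 2 hold, need is NBUE, and $m_k=1$ for all $k$.

(i) If match values are i.i.d., then $RS(\mathrm{SD})=K\mu(K/e)+o(Ka)$ and
$$\liminf_{K\to\infty}\frac{\mathrm{OPT}-RS(\mathrm{SD})}{Ka}\ge\gamma.$$
If $n=\rho K$ for a fixed integer $\rho\ge2$, this ratio converges to $1+\gamma+\log\rho-H_\rho$.

(ii) If match values have a common shape and the empirical distribution of $(\delta_k)$ converges weakly to an atomless distribution, the ratio tends to infinity.

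For $\rho=2$, the constant is about $0.770$. Thus SD needs about $e^{0.770}\approx2.16$ times as much variety to deliver the same surplus per object. In the leading example of Noda and Okada (2024), values are Weibull with shape $0.8$, and the loss per object grows like $0.96(\log K)^{1/4}$. This does not contradict their computations for small $K$, but it shows that the additive gap does not close.

Part (ii) identifies a cost of common popularity. Under SD, each agent takes one of the best-quality objects that remain, so only a small fraction of the catalog is relevant to her. Equal quality-adjusted shares offer worse objects with higher probability and keep all objects in contention.

Finally, the upper bound requires strategy-proofness.

**Proposition 1.** Let match values be i.i.d. and satisfy Assumption 1, and let $\theta_i\equiv1$, $m_k=1$, and $n=4K$. For large $K$, there is a payment-free, Bayesian incentive compatible mechanism that satisfies the resource and unit-demand constraints and has residual surplus above $\mathrm{OPT}+0.02\,Ka$.

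## 5 Concluding Remarks

In the markets studied here, two design questions separate. Whether to use ordeals depends only on whether need is NBUE. How to resolve competing claims is an assignment problem that can be priced in probability shares. Invitation systems based on SD remove ordeals, but leave gains of the second kind unused when capacities are small. Collecting these gains through PAW requires cardinal reports and delayed confirmation, which a planner must weigh against the simplicity of SD.

Our results are asymptotic, and $\sigma$ vanishes slowly, so they do not rank mechanisms in small markets. They also leave open bounded and power-law match values, markets without scarcity, and the optimal Bayesian mechanism.

# Appendix

## A The Reduction

Throughout, $K$ is large. Constants in $O(\cdot)$ depend only on $C$ and the family in Assumption 1. A term $o(1)$ vanishes as $K\to\infty$ with auxiliary parameters fixed, uniformly over mechanisms. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

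### A.1 Normalization

Assumption 2 gives

$$\sum_kc_k=n\ge K,\qquad 0<c_k\le C^2n/K.\tag{1}$$

Unit demand implies $|z_i|\le C^2$ and is implied by $|z_i|\le1+1/C$.

Define

$$w_{ik}=\frac{\varepsilon_{ik}}{V_k(K)}=1+\sigma\xi_{ik},\qquad S_{ik}=-K\log G_k(\varepsilon_{ik}).$$

Then $v_i\cdot x_i=qb\,\theta_i\,w_i\cdot z_i$. The $S_{ik}$ are i.i.d. exponential with mean $K$, and $\xi_{ik}=h_k(S_{ik})$, where

$$h_k(s)=\frac{V_k(K/s)-V_k(K)}{\sigma V_k(K)}$$

is strictly decreasing and vanishes at $s=1$.

We use the following standard facts (de Haan and Ferreira, 2006, Chapter 1 and Appendix B.2). For a member $G$ of the family, let $V(t)=G^{-1}(e^{-1/t})$ and $\Delta(t)=V(et)-V(t)$. Then $V$ and $\Delta$ are slowly varying, and $(V(tx)-V(t))/\Delta(t)\to\log x$ as $t\to\infty$, locally uniformly in $x>0$. Moreover, for some $t_0$, this ratio is $O(\max\{x^{1/8},x^{-1/8}\})$ whenever $t,tx\ge t_0$.

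The last bound controls $h_k(s)$ for $s\le K/t_0$. For $s>K/t_0$, slow variation gives $|h_k(s)|\le1/\sigma=O(K^{1/8})=O(s^{1/8})$. Hence, for a constant $B$,

$$\xi_{ik}^-\le BS_{ik}^{1/8},\qquad\xi_{ik}^+\le BS_{ik}^{-1/8}.\tag{2}$$

Let $r_i=\max_k\xi_{ik}^+$. Since $\min_kS_{ik}$ is standard exponential, $\mathbb Er_i^4=O(1)$.

For $0\le j\le n$, define

$$T(j)=\frac1n\,\mathbb E\max\Big\{\sum_{i\le j}\xi_i\cdot z_i:\ z\text{ is admissible for }\{1,\dots,j\}\Big\}.$$

Then $\mathrm{ES}=Q(b+aT(n))$. Define the *score* of a mechanism by $RS(\mathcal M)=Q(b+a\operatorname{sc}(\mathcal M))$. Our task is to compare scores with $T(n)$.

### A.2 Leftover Supply

The three lemmas in this subsection use only (1), (2), and the fact that agents are i.i.d.

Fix $\eta\in(0,1)$. Call a set of types *large* if it has at least $\eta K/C^2$ elements. By (1), an admissible assignment to at most $(1-\eta)n$ agents leaves spare capacity in a large set of types.

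**Lemma 1.** Let $A$ be a random large set, which may depend on all values. Put $s_i=\min_{k\in A}S_{ik}$ and $R_i=r_i+Bs_i^{1/8}$. Then $\max_{k\in A}\xi_{ik}\ge r_i-R_i$, and

$$\mathbb E\sum_{i\le n}s_i=O(n/\eta),\qquad\mathbb E\sum_{i\le n}R_i^2=O(n\eta^{-1/4}).$$

*Proof.* The first claim follows from (2). Let $\beta=\eta/C^2$. For a fixed large set, the $s_i$ are independent exponentials with rate at least $\beta$, so $\mathbb Ee^{\beta s_i/2}\le2$. There are at most $2^K\le2^n$ sets. For the random set, Markov's inequality and a union bound therefore give

$$\Pr\Big(\sum_is_i>tn/\beta\Big)\le4^ne^{-tn/2}\le e^{-t/4}\qquad(t\ge6).$$

Integration yields $\mathbb E\sum_is_i\le10n/\beta$. Finally, use $R_i^2\le2r_i^2+2B^2s_i^{1/4}$ and Jensen's inequality. ∎

**Lemma 2.** Let $0\le d\le c$ be a fixed supply vector with total $D$, and let $0<\ell\le\min\{2,D\}$. If $z_i\le d$ is agent $i$'s best bundle of size $\ell$, then

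$$\mathbb E[\xi_i^-\cdot z_i]=O\big(\ell\,(n/D)^{1/8}\big).$$

Suppose that several agents successively take their best bundles of a fixed size at most two, or whatever remains, from a supply independent of their values. If they can take at most $\lambda n$ in total, then $\mathbb E\sum_i\xi_i^-\cdot z_i=O(n\lambda^{7/8})$.

*Proof.* The function $\Psi(d)=\mathbb E\min\{S_i\cdot z:0\le z\le d,\ |z|=\ell\}$ is convex and nonincreasing. Let $\bar c=2C^2n/K$, which is at least $\ell$ and every $c_k$, and let $j=\lfloor D/\bar c\rfloor$.

If $j\ge1$, then $d$ dominates a point of $\bar c\,\{y\in[0,1]^K:|y|=j\}$. That point is a convex combination of vectors $\bar c\,\mathbf 1_A$ with $|A|=j$, each of which has $\Psi=\ell K/j$. If $j=0$, any fixed bundle gives $\Psi(d)\le\ell K$. In both cases,

$$\Psi(d)\le2\ell K\bar c/D=4C^2\ell n/D.$$

The best bundle takes types in decreasing order of $\xi_{ik}$, so it also minimizes $\xi_i^-\cdot z$. Compare it with the bundle that minimizes $S_i\cdot z$. By (2) and Jensen's inequality, $\mathbb E[\xi_i^-\cdot z_i]\le B\ell(\Psi(d)/\ell)^{1/8}$, which proves the first claim.

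For the second, condition on the history before each choice and use $\ell(n/D)^{1/8}\le\int_{D-\ell}^D(n/t)^{1/8}dt$. The intervals do not overlap and have total length at most $\lambda n$. The integrals therefore sum to at most $\int_0^{\lambda n}(n/t)^{1/8}dt$. ∎

**Lemma 3.** $|T(n)-T(j)|=O((1-j/n)^{7/8})$. In particular, $T(n)=O(1)$.

*Proof.* Deleting the last $n-j$ agents from an optimal assignment gives $T(n)\le T(j)+(1-j/n)\mathbb Er_1$. Conversely, extend an optimal assignment to the first $j$ agents by letting the others successively take bundles of size one, and apply Lemma 2. The last claim is the case $j=0$. ∎

### A.3 Proof of Theorem 2

*Feasibility.* Since $t_i\ge0$, the resource constraint holds and every bundle has size at most $1+1/C$. Payoffs are nonnegative. A waitlisted agent chooses her best bundle from a menu that her report does not affect. For $i\in N$, the logarithm of her true payoff equals

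$$\log\nu_i(z_i^*)+\sum_{l\in N\setminus\{i\}}\log\nu_l(z_l^*)$$

minus a term independent of her report. Here $\nu_i$ is her true valuation and the others are as reported. Truthful reporting makes $z^*$ maximize this expression.

The outcome is unchanged when an agent's valuation is rescaled. We may therefore replace $\nu_i(z_i)$ by $w_i\cdot z_i$, and needs contribute only their mean of one to expected payoffs.

*Forfeited shares.* Let $j=|N|$ and write $f_i=w_i\cdot z_i^*=1+\sigma e_i$. Let $A$ be the large set of types with spare capacity at $z^*$, and take $R_i$ from Lemma 1.

By the Karush–Kuhn–Tucker conditions, there are multipliers $y\ge0$, vanishing on $A$, such that $z_i^*$ maximizes $\log(w_i\cdot z)-y\cdot z$ over bundles of size one. For any admissible $z$,

$$\sum_{l\ne i}\big[\log(w_l\cdot z_l)-\log f_l\big]\le\sum_{l\ne i}y\cdot(z_l-z_l^*)\le y\cdot z_i^*,$$

because $\sum_ly\cdot z_l^*=y\cdot c$. Thus $t_i\le y\cdot z_i^*$. Comparing $z_i^*$ with one unit of a type $k\in A$ gives $y\cdot z_i^*\le\log(f_i/w_{ik})$. As $f_i\le1+\sigma r_i$,

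$$1-e^{-t_i}\le1-\frac{\max_{k\in A}w_{ik}}{1+\sigma r_i}\le\sigma R_i.\tag{3}$$

Total forfeiture $F=\sum_{i\in N}(1-e^{-t_i})$ therefore satisfies $\mathbb EF^2=O(\sigma^2n^2\eta^{-1/4})$.

The waitlist faces total supply $n-j+F$ and can absorb $(1+1/C)(n-j)$. The unallocated amount is

$$W=\big(F-(n-j)/C\big)^+\le\frac{CF^2}{\eta n},\qquad\text{so}\qquad\mathbb EW=O(\sigma^2n\eta^{-5/4}).\tag{4}$$

*Comparison with the linear objective.* Let $z^\circ$ maximize $\sum_{i\in N}\xi_i\cdot z_i$ over admissible assignments, and write $f_i^\circ=w_i\cdot z_i^\circ=1+\sigma e_i^\circ$. At $z^\circ$, no agent holds a type whose $\xi_{ik}$ is below that of a type with spare capacity. Lemma 1, applied to the spare types of $z^\circ$, gives $\mathbb E\sum_i(e_i^\circ)^2=O(n\eta^{-1/4})$.

The first-order condition at $z^*$ gives $\sum_i(f_i^\circ-f_i)/f_i\le0$. Hence

$$\sum_{i\in N}(f_i^\circ-f_i)\le\sum_{i\in N}\frac{(f_i^\circ-f_i)(f_i-1)}{f_i}\le\sum_{i\in N}(f_i^\circ-1)^2.$$

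For the last inequality, note that a summand is positive only if $f_i$ lies between $1$ and $f_i^\circ$. In that case, both $|f_i^\circ/f_i-1|$ and $|f_i-1|$ are at most $|f_i^\circ-1|$.

Combining this with (3) and $e_i\le R_i$, we obtain

$$\mathbb E\sum_{i\in N}e^{-t_i}e_i\ge\mathbb E\sum_{i\in N}\big[e_i^\circ-\sigma(e_i^\circ)^2-\sigma R_i^2\big]=nT(j)-O(\sigma n\eta^{-1/4}).\tag{5}$$

*Conclusion.* The final bundles satisfy $\sum_iw_i\cdot z_i=n-W+\sigma\sum_i\xi_i\cdot z_i$. Apply (4), (5), Lemma 2 for the waitlist, and Lemma 3. For $\eta\ge1/n$, they yield

$$\operatorname{sc}(\mathrm{PAW})\ge T(n)-O\big(\eta^{7/8}+\sigma\eta^{-5/4}\big).$$

The choice $\eta=\sqrt\sigma$ is allowed because $1/\sigma=O(K^{1/8})$, and it gives the stated error. ∎

### A.4 Consequences of Strategy-Proofness

Fix a feasible mechanism. Let $U_i(w)$ be agent $i$'s payoff divided by $qb$, and let $\bar z_i(w)$ be her bundle, both averaged over all agents' needs. Then $\sum_i\bar z_i\le c$ and $|\bar z_i|\le C^2$.

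**Lemma 4.** The function $U_i$ is nondecreasing in $w_i$ and $C^2$-Lipschitz in $w_i$ for the supremum norm. If need is NBUE, or if the mechanism is payment-free, then

$$0\le U_i\le w_i\cdot\bar z_i\le C^2(1+\sigma r_i).\tag{6}$$

*Proof.* Strategy-proofness gives

$$U_i(w_i',w_{-i})-U_i(w)\ge\mathbb E_\theta\big[\theta_i(w_i'-w_i)\cdot z_i\big],$$

where $z_i$ is the bundle at $(\theta,w)$. The first claim follows from $z_i\ge0$, $|z_i|\le C^2$, and $\mathbb E\theta_i=1$.

Fix $w$ and $\theta_{-i}$, and let $X(\theta_i)=w_i\cdot z_i$. By strategy-proofness, $X$ is nondecreasing. The normalized payoff lies between zero and $\theta_iX(\theta_i)$, so the envelope theorem shows that it equals $\int_0^{\theta_i}X(t)\,dt$.

Under NBUE, the inequality $\mathbb E\int_0^\theta X\le\mathbb EX(\theta)$ holds whenever $X$ is the indicator of an upper interval. Integrating over level sets extends it to every nonnegative nondecreasing $X$. Without payments, strategy-proofness makes $X$ constant, and equality holds. Averaging over $\theta_{-i}$ proves (6). ∎

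The next lemma is the step at which variety limits screening. Goldner, Lundy, and Tsilivis (2026) also measure the dispersion of utility with two independent draws. Here we bound it through their coordinatewise maximum.

**Lemma 5.** Suppose that (6) holds, and let $\bar U_i=\mathbb E[U_i\mid w_{-i}]$. Then $\|U_i-\bar U_i\|_2=o(1)$, uniformly in $i$.

*Proof.* Fix $w_{-i}$ and suppress it. Let $w_i'$ be an independent copy of $w_i$. By Jensen's inequality and monotonicity,

$$\begin{aligned}\mathbb E|U_i-\bar U_i|&\le\mathbb E|U_i(w_i)-U_i(w_i')|\\&=2\,\mathbb E\big[\max\{U_i(w_i),U_i(w_i')\}-U_i(w_i)\big]\\&\le2\big[\mathbb EU_i(w_i\vee w_i')-\mathbb EU_i(w_i)\big].\end{aligned}$$

The vector $w_i\vee w_i'$ has the same law as the vector with coordinates $V_k(2K/S_{ik})/V_k(K)$. By the Lipschitz property, the last expression is at most

$$2C^2\,\mathbb E\max_k\frac{V_k(2K/S_{ik})-V_k(K/S_{ik})}{V_k(K)}.$$

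These ratios are unchanged by rescaling, so each $V_k$ may be replaced by the function $V$ of a member of the finite family. For every $\zeta>0$, slow variation gives a constant $B_\zeta$ such that $V(2t)-V(t)\le\zeta V(t)+B_\zeta$ for all $t>0$ and all members. Since $V(K)\to\infty$, the expectation is at most $\zeta(1+\sigma\mathbb Er_i)+o(1)$.

As $\zeta$ is arbitrary, $\|U_i-\bar U_i\|_1=o(1)$. The $L^4$ norm is bounded by (6), and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. ∎

### A.5 Prices

**Lemma 6.** Fix $\eta\in(0,1/4)$. There are an integer $j\in[(1-2\eta)n,(1-\eta)n]$, a random vector $y\ge0$, and a random variable $\psi$, both depending only on $w_1,\dots,w_j$, with the following properties. Write $u_i=\max_k(\xi_{ik}-y_k)$ for $i\le n$ and $\psi_i=\mathbb E[u_i\mid w_{-i}]$ for $i\le j$.

(a) $\mathbb E[c\cdot y+\sum_{i\le j}u_i]=nT(j)$.

(b) $\mathbb E\sum_{i\le n}u_i^2=O(n\eta^{-1/4})$. For $i\le j$, the variables $u_i$, $\psi_i$, and $\psi$ have $L^2$ norm $O(\eta^{-1/8})$.

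(c) $\psi_i\ge\psi$ and $\mathbb E[\psi_i-\psi]=o(1)$, uniformly in $i\le j$.

*Proof.* Let $u_i(y)=\max_k(\xi_{ik}-y_k)$. For a set $N$ of fewer than $n$ agents, define

$$D_N(y)=c\cdot y+\sum_{i\in N}u_i(y),\qquad y\ge0.$$

By linear programming duality, its minimum is the largest value of $\sum_{i\in N}\xi_i\cdot z_i$ over admissible assignments. The function is coercive, because $u_i(y)\ge c\cdot(\xi_i-y)/n$. It is submodular, because

$$u_i(y\wedge y')=\max\{u_i(y),u_i(y')\},\qquad u_i(y\vee y')\le\min\{u_i(y),u_i(y')\}.$$

It therefore has a least minimizer $y(N)$, which is a symmetric Borel function of the values in $N$.

Prices rise with entry, by the argument of Topkis (1978). Let $N\subset N'$, $y=y(N)$, and $y'=y(N')$. Since $y'$ minimizes $D_{N'}$ and $D_{N'}-D_N$ is nonincreasing, $D_N(y')\le D_N(y\vee y')$. Submodularity then gives $D_N(y\wedge y')\le D_N(y)$. Hence $y\le y'$.

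Now let $N=\{1,\dots,j\}$ with $j$ in the stated range, and put $y=y(N)$. Property (a) is duality. By complementary slackness, $y$ vanishes on a large set, so $|u_i|\le R_i$ for every $i\le n$ in the notation of Lemma 1. This proves the first claim of (b). Exchangeability and $j\ge n/2$ give the bound on $\|u_i\|_2$ for $i\le j$. Conditional Jensen gives the bound on $\|\psi_i\|_2$.

Let $\bar u_j=\mathbb Eu_1(y(\{1,\dots,j\}))$. This sequence is nonincreasing and is $O(\eta^{-1/8})$ throughout the range. The length of the range tends to infinity, so we can choose $j$ with $j+1$ also in the range and $\bar u_j-\bar u_{j+1}=o(1)$. Set

$$\psi=\mathbb E\big[u_{j+1}\big(y(N\cup\{j+1\})\big)\,\big|\,w_1,\dots,w_j\big].$$

The bound on $\|\psi\|_2$ follows from the preceding paragraph applied to $j+1$ agents. Because agents are i.i.d., $\psi_i$ is given by the same formula with $N\setminus\{i\}$ in place of $N$. Monotonicity of prices yields $\psi_i\ge\psi$. Finally, $\mathbb E[\psi_i-\psi]=\bar u_j-\bar u_{j+1}$. ∎

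### A.6 Proof of Theorem 1

Theorem 2 gives both lower bounds. By Lemma 4, it remains to show that every feasible mechanism satisfying (6) has score at most $T(n)+o(1)$. We may assume that its score is at least $T(n)$.

*Step 1: total utility is nearly constant.* Let $Y=n^{-1}\sum_iU_i-1$. Then $\mathbb EY=\sigma\operatorname{sc}(\mathcal M)\ge-O(\sigma)$ by Lemma 3. By (6) and the resource constraint,

$$-1\le Y\le\frac{C^2\sigma}n\sum_ir_i.$$

Thus $\|Y^+\|_2=O(\sigma)$ and $\mathbb E(Y^-)^2\le\mathbb EY^-=\mathbb EY^+-\mathbb EY=O(\sigma)$. In particular, $\|Y\|_2=o(1)$.

*Step 2: a bound at every profile.* Fix $\eta\in(0,1/4)$ and apply Lemma 6. Let $X_i=|\bar z_i|$ and $P_i=X_i+\sigma y\cdot\bar z_i\ge X_i$. Since $\xi_{ik}\le y_k+u_i$, (6) gives $U_i-P_i\le\sigma u_iX_i$. We claim that

$$U_i-P_i\le\sigma U_iu_i+C^2\sigma^2r_i|u_i|.\tag{7}$$

If $u_i\ge0$ and $U_i\le P_i$, this is immediate. If $u_i\ge0$ and $U_i>P_i$, use $X_i\le U_i$. If $u_i<0$, use $X_i\ge U_i-C^2\sigma r_i$, which follows from $U_i\le(1+\sigma r_i)X_i$.

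The resource constraint gives $\sum_iP_i\le n+\sigma c\cdot y$. Sum (7), divide by $\sigma$, and take expectations. By Lemma 6(b) and the Cauchy–Schwarz inequality, the last terms contribute $o(n)$. Each agent $i>j$ has $\mathbb E[U_iu_i]\le\mathbb E[U_ir_i]=O(1)$. Therefore

$$n\operatorname{sc}(\mathcal M)\le\mathbb E[c\cdot y]+\sum_{i\le j}\mathbb E[U_iu_i]+O(\eta n)+o(n).\tag{8}$$

*Step 3: removing the weights.* For $i\le j$, conditioning on $w_{-i}$ gives $\mathbb E[\bar U_iu_i]=\mathbb E[\bar U_i\psi_i]=\mathbb E[U_i\psi_i]$. Hence

$$\mathbb E[U_iu_i]=\mathbb E[U_i\psi]+\mathbb E[U_i(\psi_i-\psi)]+\mathbb E[(U_i-\bar U_i)u_i].$$

The last term is $o(1)$ by Lemmas 5 and 6(b). By (6) and Lemma 6, the middle term is at most

$$C^2\,\mathbb E[\psi_i-\psi]+C^2\sigma\|r_i\|_2\|\psi_i-\psi\|_2=o(1).$$

The first terms sum to

$$\sum_{i\le j}\mathbb E[U_i\psi]=j\,\mathbb E\psi+n\,\mathbb E[Y\psi]-\sum_{i>j}\mathbb E[(U_i-1)\psi].$$

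Here $j\,\mathbb E\psi\le\sum_{i\le j}\mathbb Eu_i$ by Lemma 6(c), and $\mathbb E[Y\psi]=o(1)$ by Step 1. The last sum has at most $2\eta n$ terms, each of size $O(\eta^{-1/8})$.

Substituting into (8) and using Lemmas 6(a) and 3, we obtain

$$\operatorname{sc}(\mathcal M)\le T(j)+O(\eta^{7/8})+o(1)\le T(n)+O(\eta^{7/8})+o(1).$$

All bounds are uniform over mechanisms. Let $K\to\infty$ and then $\eta\to0$. ∎

## B Proofs of Remaining Results

### B.1 Proof of Theorem 3

Both sides of the NBUE inequality are right-continuous in $t$. We can therefore choose $t>0$, not an atom of $\theta$, such that

$$\kappa:=\mathbb E(\theta-t)^+-\pi>0,\qquad\text{where }\pi=\Pr(\theta>t).$$

Let $\zeta=1/C$ and fix $\eta\in(0,1)$. Approach the first $\lfloor(1-\eta)n\rfloor$ agents in order, stopping if the remaining supply falls below $\eta n/2$. Each may take any remaining bundle of size $1-\zeta\pi$ for free, or any of size $1+\zeta(1-\pi)$ by burning $\zeta tqb$. This mechanism is feasible.

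Condition on any history at which an agent is approached. By Lemma 2 and $\mathbb Er_i=O(1)$, her best bundle of either size $\ell$ satisfies $\mathbb E|w_i\cdot z_i-\ell|=o(1)$, uniformly over histories. Her expected payoff, divided by $qb$, is thus

$$\mathbb E\big[\theta(1-\zeta\pi)+\zeta(\theta-t)^+\big]+o(1)=1+\zeta\kappa+o(1).$$

Since $t$ is not an atom, she pays with probability $\pi+o(1)$, and her bundle has expected size $1+o(1)$. By the Azuma–Hoeffding inequality, the process stops early with probability $o(1)$. Hence

$$\mathrm{OPT}\ge Qb\big[(1-\eta)(1+\zeta\kappa)-o(1)\big].$$

Theorem 1 and Lemma 3 give $\mathrm{OPT}^0=Qb(1+o(1))$. A small $\eta$ completes the proof. ∎

### B.2 Proof of Theorem 4

We first evaluate the assignment problem for Gumbel entries. The Dirichlet law below is equivalent to the one Dempster (1972) found for extreme vertices of his random polytopes. We derive it for completeness.

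**Lemma 7.** Let $g_{ik}$ be i.i.d. standard Gumbel. For $c\ge0$ with $|c|=n$, let $\mathcal W(c)$ be the expected maximum of $\sum_ig_i\cdot z_i$ over admissible assignments to $n$ agents. If $c$ is integral, then

$$\mathcal W(c)=n\gamma+\sum_kc_k(H_n-H_{c_k}).$$

*Proof.* Fix an integral $c$ and a type $l$ with $c_l\ge1$. Let $\mathbf e_k$ denote the unit vectors, and consider

$$c'=c+\sum_{k\ne l}t_k(\mathbf e_k-\mathbf e_l),\qquad t_k>0,\quad\sum_{k\ne l}t_k<1.$$

No nonempty proper set of types has integral total capacity under $c'$. The support of every admissible assignment, viewed as a bipartite graph, is therefore connected. The support of an extreme point is acyclic, so it is a spanning tree.

In such a tree, type $k\ne l$ has degree $d_k\ge c_k+1$, and type $l$ has degree $d_l\ge c_l$. These bounds sum to $n+K-1$, the number of edges, so they all hold with equality.

For the tree $\tau$ of an extreme point, define $(u,y)$ by $y_l=0$ and $u_i+y_k=g_{ik}$ on $\tau$. The tree is optimal exactly when $g_{ik}\le u_i+y_k$ on all other edges, and then $(u,y)$ is the unique dual optimum with $y_l=0$. Almost surely, no cycle has zero alternating sum, so exactly one tree is optimal.

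The map $(u,y)\mapsto(g_{ik})_{(i,k)\in\tau}$ is a linear bijection. On the event that $\tau$ is optimal, $(u,y)$ thus has density proportional to

$$\prod_{(i,k)\in\tau}e^{-u_i-y_k}\cdot\exp\Big(-\sum_{i,k}e^{-u_i-y_k}\Big).$$

Integrating out $u$ leaves a constant times $\prod_k\pi_k^{d_k}$, where $\pi_k=e^{-y_k}/\sum_{k'}e^{-y_{k'}}$. The Jacobian of $y\mapsto\pi$ is $\prod_k\pi_k$, so $\pi$ is Dirichlet with parameters $(d_k)$. These parameters do not depend on $\tau$. By the envelope theorem,

$$\frac{\partial\mathcal W(c')}{\partial t_k}=\mathbb E[y_k-y_l]=\mathbb E[\log\pi_l-\log\pi_k]=H_{c_l-1}-H_{c_k}.$$

Differentiation under the expectation is valid because $|y_k-y_l|\le2\max_{i,k'}|g_{ik'}|$.

By continuity, $\mathcal W(c+\mathbf e_k-\mathbf e_l)-\mathcal W(c)=H_{c_l-1}-H_{c_k}$. The claimed formula has the same increments, since $(j+1)H_{j+1}-jH_j=H_j+1$. Both sides equal $n\gamma$ at $c=n\mathbf e_1$. ∎

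*Proof of Theorem 4.* Under a common shape, all $h_k$ equal one function $h$, which converges locally uniformly to $-\log s$. Together with (2), this shows that, for every $\zeta>0$ and all large $K$,

$$|h(s)+\log s|\le\zeta(s+s^{-1/2})\qquad\text{for all }s>0.$$

Define $\tilde T(j)$ like $T(j)$, with $-\log S_{ik}$ in place of $\xi_{ik}$. These variables also satisfy (2) for a suitable $B$, so Lemma 3 applies to $\tilde T$.

Take $j=\lfloor(1-\eta)n\rfloor$. At an optimum $z$ of either problem, $z_{ik}>0$ implies that $S_{ik}$ is at most agent $i$'s smallest $S$-value among the spare types. Lemma 1 and $\mathbb E(\min_kS_{ik})^{-1/2}=O(1)$ then give

$$\mathbb E\sum_{i,k}z_{ik}\big(S_{ik}+S_{ik}^{-1/2}\big)=O(n/\eta).$$

Evaluating each objective at the other's optimum yields $|T(j)-\tilde T(j)|=O(\zeta/\eta)$. Apply Lemma 3 and let $K\to\infty$, $\zeta\to0$, and $\eta\to0$, in that order. This shows that $T(n)-\tilde T(n)\to0$.

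The variables $\log K-\log S_{ik}$ are standard Gumbel, so Lemma 7 gives

$$T(n)=\gamma+\log(K^*/K)+o(1).\tag{9}$$

This derivation uses Assumption 2 only through (1).

Let $E$ be standard exponential. Then $\mu(t)=b+a\,\mathbb Eh(KE/t)$. By (2) and dominated convergence,

$$\mu(t)=b+a\big(\gamma+\log(t/K)+o(1)\big),\tag{10}$$

uniformly for $t/K$ in compact subsets of $(0,\infty)$. By (9) and Lemma 3, $K^*/K$ stays in such a set. Comparing (9) and (10) proves the theorem. ∎

### B.3 Proof of Theorem 5

(i) Under SD, an agent who faces $j$ objects obtains $\mu(j)$ in expectation. By (2), $|\mu(j)-b|=O(a(K/j)^{1/8})$ for $1\le j\le K$. Equation (10) and dominated convergence give

$$\frac{RS(\mathrm{SD})}K=b+a\Big(\gamma+\int_0^1\log t\,dt+o(1)\Big)=b+a(\gamma-1+o(1))=\mu(K/e)+o(a).$$

Average the optimal perfect matchings over all sets of $K$ agents. This gives every agent the same share, so $\mathrm{ES}$ is at least the expected value of the optimal $K\times K$ matching. Equation (9), applied with $K$ agents and $c_k=1$, shows that this value is $K[b+a(2\gamma-1+o(1))]$.

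If $n=\rho K$, then $c_k=\rho$, and (9) gives $T(n)\to2\gamma+\log\rho-H_\rho$. Both claims now follow from Theorem 1.

(ii) Fix $\eta\in(0,1/4)$. Because the limiting distribution is atomless, there is $\zeta\in(0,1)$ such that, for large $K$, every interval $[(1-\zeta)\delta,\delta]$ with $\delta\le C$ contains the qualities of at most $\eta K$ objects.

Condition on the objects available to an agent, and suppose that there are at least $\eta K$ of them. Let $\delta^*$ be the $\lceil\eta K\rceil$-th highest quality among them. Let $A'$ be the set of available objects with quality at least $(1-\zeta)\delta^*$. Then $|A'|\le2\eta K$.

By (2) and $\sigma\to0$, with probability $1-o(1)$ all her $w_{ik}$ are below $1+\zeta/3$, and some available object of quality at least $\delta^*$ has $w_{ik}>1-\zeta/3$. On this event she chooses from $A'$. Moreover, $\min_{k\in A'}S_{ik}>\eta^{-1/2}$ with probability at least $1-2\sqrt\eta$. Since $1\le\delta_k\le C$, her chosen object $k$ satisfies

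$$\mathbb E[\delta_k\xi_{ik}]\le C\,\mathbb Er_i-\tfrac12(1-2\sqrt\eta)\log(1/\eta)+o(1),$$

uniformly over histories. At most $\eta K$ choosers face fewer than $\eta K$ objects, and for them the bound $C\,\mathbb Er_i$ holds.

SD assigns every object, so $RS(\mathrm{SD})=Qb+a\sum\mathbb E[\delta_k\xi_{ik}]$, where the sum is over the $K$ choices. As $\eta$ is arbitrary, $(RS(\mathrm{SD})-Qb)/(Ka)\to-\infty$. On the other hand, $\mathrm{OPT}=Qb+O(Ka)$ by Theorem 1 and Lemma 3. ∎

### B.4 Proof of Proposition 1

Each agent applies to her reported favorite, and each object is raffled among its applicants, as in Goldner and Lundy (2025). The losers then receive the unclaimed objects by SD.

Suppose that the others are truthful. By symmetry, every application succeeds with the same probability $\pi$. This is at least the probability that a given object attracts none of the others.

Let $k$ be agent $i$'s favorite, and suppose that she applies to $l$ instead. She loses $\pi(v_{ik}-v_{il})$ in the first round. Couple the two applications by exchanging the labels $k$ and $l$ in the others' values. In the second round, she gains at most $v_{ik}-v_{il}$, and only if $k$ is unclaimed. That event has probability at most $\pi$, so truthful reporting is optimal.

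First-round winners obtain $\mu(K)$ in expectation. A second-round chooser who faces $j$ objects, none of them her favorite, obtains

$$\frac{\mu(j)-(j/K)\mu(K)}{1-j/K}=\mu(K)-\frac{\mu(K)-\mu(j)}{1-j/K}.$$

The shortfall from $\mu(K)$ is nonincreasing in $j$, so it is $O(a(K/j)^{1/8})$ for all $j<K$. The fraction of unclaimed objects converges in probability to $e^{-4}$. By (10), the expected shortfall per object, divided by $a$, converges to

$$\int_0^{e^{-4}}\frac{-\log t}{1-t}\,dt\le\frac5{e^4-1}<0.094.$$

By Theorems 1 and 4, the corresponding shortfall of $\mathrm{OPT}$ converges to $H_4-\log4-\gamma>0.119$. ∎
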